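\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Rad}{Rad}

\begin{document}

\title{A Sharp Threshold at $1-1/e$ for the Worst-Case Number of Locations in Strategic Network Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator positions $r$ sensors at random in a network to maximize the lowest expected security level of its components. Such a strategy is practical when its node basis, the set of locations that it ever uses, is small. For every fixed $\alpha\in(0,1)$ other than $1-1/e$, we determine the order of the node basis needed in the worst case to secure a fraction $\alpha$ of the optimal value $z^*$. The answer depends on the largest integrality gap $g$ of set cover over all subsystems. For $\alpha<1-1/e$, it is $\Theta(g\,r/z^*)$. A randomized polynomial-time algorithm attains this bound for every system and all security levels, and the bound is tight on some subsystem of every system. For $\alpha>1-1/e$, and $g$ at least a constant that depends on $\alpha$, it is $\Theta(g\log(2r)\,r/z^*)$. Thus $1-1/e$, the known limit of efficient computation, is also the limit of what simple strategies can guarantee, however they are computed.
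\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ater}, gas and power utilities rarely own enough sensors to watch their entire networks. They can compensate by moving the sensors unpredictably. However, each location that may receive a sensor must be prepared for it and included in the operating schedule. Milo\v{s}evi\'c, Dahan, Amin and Sandberg \cite{MDAS} therefore judge a monitoring strategy both by the security that it guarantees and by the size of its \emph{node basis}, the set of locations used with positive probability. On a real water network, their covering method came within a few percent of the optimum with at most 20 locations, whereas general-purpose methods used up to 180. They suggest capping the node basis to trade one criterion against the other. This leaves a basic question open: \emph{how many locations does a given quality of monitoring require?}

We answer this question in the worst case, in the model of \cite{MDAS}. There are $r$ sensors, the monitoring sets and security levels are arbitrary, and $z^*$ is the optimal value. The network enters through its \emph{cover gap} $g$. This is the largest ratio between the sizes of a minimum set cover and a minimum fractional cover that can be obtained by deleting locations and components. It is bounded by a constant in many sensing models.

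\subsubsection*{Our contributions}
First, we show that every instance has a strategy of value at least $(1-\eps)(1-e^{-z^*})$ whose node basis has size $O(\eps^{-2}g\,r/z^*)$. This value is at least $(1-\eps)(1-1/e)z^*$. The strategy is found in randomized polynomial time, without knowledge of $g$. For fixed $\eps$ the size is best possible: every system has a subsystem in which any positive value requires this many locations, up to a constant factor. The main step is a sparsification theorem for fractional covers in arbitrary set systems.

Second, we show that the constant $1-1/e$ cannot be improved uniformly in $g$. For each $\alpha\in(1-1/e,1)$ and each sufficiently large $g$, we construct systems of cover gap at most $g$, with $r$ arbitrarily large, in which the value $\alpha z^*$ requires $\Omega(g\log(2r)\,r/z^*)$ locations. No complexity assumption is involved. A sampling argument gives a matching upper bound for all instances.

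The worst-case tradeoff is therefore a step. Up to $1-1/e$, better security costs only a constant factor in locations. Any fixed improvement beyond $1-1/e$ costs a further factor of order $\log(2r)$ once $g$ is large enough, and this factor then suffices for every fixed ratio below one.

\subsubsection*{Related work}
Strategies that cycle over a set cover were developed in \cite{DSA} and extended to heterogeneous security levels in \cite{MDAS}. They have small node bases, but can lose a factor of order $g$ in value (Example~\ref{ex}). The multiplicative weights method of \cite{KRG} obtains the value $(1-1/e)z^*-\eps$ with $O(\eps^{-2}r\log|\U|)$ locations, where $\U$ is the set of components. Sampling an optimal strategy \cite{LY} gives the same bound on the node basis. Later work treats imperfect detection and multiple attacks \cite{BD}. We know of no earlier tight tradeoff between value and node basis.

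For maximum coverage, linear programming achieves the ratio $1-1/e$ \cite{AS}, and any better constant is NP-hard to achieve, even when $r$ sets cover everything \cite{Feige}. The hardness carries over to monitoring, since the attacker may choose a uniformly random component. Better ratios were recently obtained for systems of linear shallow-cell complexity \cite{BCM}. These results concern the cost of finding one positioning. Ours concern the number of locations shared by all the positionings of a strategy.

Our sparsification theorem gives a weighted, one-sided relative approximation. For total weight $R\ge1$ and VC-dimension $d$, the general bound on the size of relative approximations is $O(\eps^{-2}dR\log(2R))$ \cite{LLS,HS}. Improvements are known under geometric or counting assumptions \cite{HS,Ezra}. For the one-sided notion, we replace $d\log(2R)$ by $g$ with no such assumption.

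Several ingredients have precedents. Sampling followed by repair is a standard way to build $\eps$-nets \cite{CV}. Lemma~\ref{lem:union} is the link between shattering by unions and large nets that underlies \cite{PT,CKM}. Our lower bound combines a noisy dictatorship test \cite{KKMO} with the use of hypercontractivity in \cite{KKL}. Its locations are modeled on the induced matchings that obstruct sparsification in \cite{GKK}.

\subsubsection*{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the threshold theorem and constructs strategies below the threshold. Section~\ref{sec:above} treats the range above it, and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

A \emph{system} consists of finite nonempty sets $\X$ of locations and $\U$ of components, together with a monitoring set $U_x\subseteq\U$ for each $x\in\X$. The \emph{detection set} of a component $u$ is $S_u=\{x:u\in U_x\}$, and is assumed to be nonempty. An \emph{instance} also specifies security levels $\varphi_u\in[0,1)$ and a number of sensors $1\le r\le|\X|$.

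A strategy $\sigma$ is a probability distribution on the set of positionings $\A=\{X\subseteq\X:|X|\le r\}$. It monitors $u$ with probability $p_u(\sigma)=\Prob_{X\sim\sigma}(X\cap S_u\ne\emptyset)$. Monitoring raises a security level to one, so the value of $\sigma$ is
\[
\val(\sigma)=\min_{u\in\U}\{\varphi_u+(1-\varphi_u)p_u(\sigma)\}.
\]
The monitoring problem of \cite{MDAS} is
\begin{equation}
z^*=\max_\sigma\ \val(\sigma).\tag{$\mathcal M$}
\end{equation}
A uniformly random set of $r$ locations shows that $z^*\ge r/|\X|$.

The node basis $\X(\sigma)$ is the union of the positionings in the support of $\sigma$. For $\alpha\in(0,1)$, we study
\[
s_\alpha=\min\{|\X(\sigma)|:\val(\sigma)\ge\alpha z^*\}.
\]

\begin{example}\label{ex}
Take $2n$ locations, and let the detection sets be all subsets of size $n$. Let $\varphi=0$ and $r=1$. A strategy of positive value must meet every detection set, so $s_\alpha\ge n+1$. Cycling over a minimum set cover, as in \cite{DSA,MDAS}, gives the value $1/(n+1)$. The uniform distribution on all $2n$ locations gives $1/2$. Thus, less than twice as many locations buy a factor $(n+1)/2$ in value.
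\end{example}

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

For a nonnegative vector $\rho$, write $\rho(S)=\sum_{x\in S}\rho_x$, and let $|\rho|$ be the sum of all its entries. We write $s_+=\max\{s,0\}$.

A \emph{subsystem} retains nonempty sets $Y\subseteq\X$ and $T\subseteq\U$ such that $S_u\cap Y\ne\emptyset$ for all $u\in T$. Let $\tau(Y,T)$ be the least number of locations in $Y$ that together monitor $T$. Its fractional version is
\[
\tau^*(Y,T)=\min\{|\rho|:\rho\in\mathbb R_+^Y,\ \rho(S_u\cap Y)\ge1\ \ \forall u\in T\}.
\]
The \emph{cover gap} of the system is
\[
g=\max_{(Y,T)}\ \tau(Y,T)/\tau^*(Y,T).
\]
If all detection sets have at most $n$ elements, then $g\le n$: the locations of weight at least $1/n$ in a fractional cover form a cover. Also, $g\le1+\ln\max_x|U_x|$ by \cite{Lovasz}.

We measure node bases in units of $r/z^*$. When $\varphi=0$ and $r\le\tau^*(\X,\U)$, this unit is within a constant factor of $\tau^*(\X,\U)$, which is a lower bound on $s_\alpha$. Define the \emph{price of simplicity}
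\[
\Pi_\alpha(g,r)=\sup\ \frac{s_\alpha}{r'/z^*},
\]
where the supremum is over all instances with cover gap at most $g$ and $r'\le r$ sensors. The numbers of locations and components are unrestricted. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$. The constants below depend only on $\alpha$.
\begin{enumerate}
\item If $\alpha<1-1/e$, then for all $g\ge1$ and $r\ge1$,
\[\Pi_\alpha(g,r)=\Theta(g).\]
\item If $\alpha>1-1/e$, then there is $g_0(\alpha)$ such that for all $g\ge g_0(\alpha)$ and $r\ge1$,
\[\Pi_\alpha(g,r)=\Theta(g\log(2r)).\]
\end{enumerate}
\end{theorem}

In the other numbered statements, $O(\cdot)$ hides absolute constants.

\subsection{Structural Analysis}

The cover gap describes roundings that may multiply the budget by $g$. We need roundings that keep the budget and lose almost no coverage. The connection is made through unions of detection sets. Recall that a family \emph{shatters} a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. Its VC-dimension is the largest size of a shattered set.

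\begin{lemma}\label{lem:union}
For every integer $\ell\ge1$, the family of unions of at most $\ell$ detection sets has VC-dimension at most $4g\ell$.
\end{lemma}

A small random sample from a weight vector may underrepresent many detection sets. The next lemma shows that all these deficits can be repaired together, up to a small error, with little additional weight.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_0\ge1$ with the following property. Let $\rho\in\mathbb R_+^\X$, $R=|\rho|>0$, $\eta\in(0,1)$ and $N\ge C_0g\lceil R\rceil/\eta^2$. Draw $N$ locations independently from $\rho/R$, and let $\hat\rho$ put weight $R/N$ on each draw. With probability at least $1/2$, the linear program
\begin{equation}
\begin{aligned}
\min_{\rho^+\ge0}\quad&|\rho^+|\\
\text{s.t.}\quad&\hat\rho(S_u)+\rho^+(S_u)\ge\rho(S_u)-\eta,\quad\forall u\in\U
\end{aligned}\tag{$\mathcal R$}\label{repair}
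\end{equation}
has optimal value at most $\eta R$.
\end{lemma}

The dual of \eqref{repair} optimizes over fractional set packings. The key observation is that the load of such a packing is a Lipschitz function of an average of unions of detection sets. Lemma~\ref{lem:union} therefore controls all dual solutions at once. Applying the same step to the repair vector, and repeating, gives the sparsification theorem.

\begin{theorem}\label{thm:sparse}
Consider a system of cover gap $g$. Let $\rho\in\mathbb R_+^\X$ with $R=|\rho|\ge1$, and let $0<\eps\le1/8$. There is $\rho'\in\mathbb R_+^\X$ with $|\rho'|\le R$ and $|\supp\rho'|=O(gR/\eps^2)$ such that
\[
\rho'(S_u)\ge(1-\eps)\rho(S_u)-3\eps\qquad\forall u\in\U.
\]
A randomized algorithm that is not given $g$ finds such a vector with probability at least $1-\beta$, in time polynomial in the input size, $R$, $1/\eps$ and $\log(1/\beta)$.
\end{theorem}

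\subsection{Solution Approach}

The strategy is built in three steps. We first solve the relaxation
\begin{equation}
\begin{aligned}
\bar z=\max\quad&z\\
\text{s.t.}\quad&z\le\varphi_u+(1-\varphi_u)\rho(S_u),\quad\forall u\in\U,\\
&z\le1,\quad|\rho|=r,\quad\rho\ge0.
\end{aligned}\tag{$\mathcal L$}\label{lp}
\end{equation}
Given an optimal $\rho$, we then apply Theorem~\ref{thm:sparse} to $\rho/\bar z$ with accuracy $\eps/8$, and obtain $\rho'$. Finally, each sensor independently goes to location $x$ with probability $\bar z\rho'_x/r$, and stays idle with the remaining probability.

\begin{theorem}\label{thm:alg}
For every instance of cover gap $g$ and every $\eps\in(0,1)$, there is a strategy $\sigma$ with
\[
\val(\sigma)\ge(1-\eps)(1-e^{-z^*}),\quad
|\X(\sigma)|=O\Big(\frac{g\,r}{\eps^2z^*}\Big).
\]
The three steps above find one with probability at least $1-\beta$, in time polynomial in the input size, $1/\eps$ and $\log(1/\beta)$.
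\end{theorem}

No integer program is solved, and the sensors need no coordination. Moreover, $1-e^{-z^*}$ is close to $z^*$ when $z^*$ is small. The next result shows that $g$ is the correct parameter for each individual system, once subsystems are taken into account.

\begin{proposition}\label{prop:tight}
Every system of cover gap $g$ has a subsystem in which, for $\varphi=0$ and a suitable $r$, every strategy of positive value uses at least $gr/(4z^*)$ locations.
\end{proposition}

Consequently, for a class of systems closed under taking subsystems and any fixed $\alpha<1-1/e$, we have $s_\alpha=O(r/z^*)$ on all instances of the class if and only if its cover gap is bounded. If $O(r/z^*)$ locations suffice for some positive ratio throughout such a class, then they suffice for every fixed ratio below $1-1/e$.

\subsection{Special Cases and Extensions}

\subsubsection{Bounded cover gap}
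The gap is bounded when the detection sets or the monitoring sets have bounded size. It is also bounded when the monitoring sets are disks in the plane \cite{CGKS} or distance balls in a planar graph \cite{BC,CGKS}. In these cases, Theorem~\ref{thm:alg} uses $O(\eps^{-2}r/z^*)$ locations, however large the network is.

\subsubsection{Multiple attacks and faulty sensors}
Both extensions are raised in \cite{MDAS}. Suppose that each sensor works with the same probability $a\in(0,1]$, independently of the others, even if several share a location. Let $p^a_u$ be the probability that a working sensor monitors $u$.

\begin{proposition}\label{prop:ext}
For every strategy $\sigma$ and $\eps\in(0,1)$, there is a strategy $\sigma'$ that places $r$ sensors independently among $O(gr/\eps^2)$ locations and satisfies
\[
p_u^a(\sigma')\ge1-e^{-p_u^a(\sigma)}-\eps\qquad\forall u\in\U,\ a\in(0,1].
\]
\end{proposition}

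Thus $\sigma'$ retains a fraction $1-1/e$ of the expected security level of every component, up to an additive $\eps$. The same then holds for the average level over any set of attacked components.

\section{Strategies Above the Threshold}\label{sec:above}

\subsection{Sampling an Optimal Strategy}

To exceed $1-1/e$, we can sample entire positionings, which preserves the correlation between the sensors.

\begin{proposition}\label{prop:sample}
For every instance of cover gap $g$ and every $\eps\in(0,1)$,
\[
s_{1-\eps}=O\Big(\frac{g\,r\log(2r)}{\eps^3z^*}\Big).
\]
\end{proposition}

In view of Theorem~\ref{thm:sparse}, one might expect that a repair step again removes the logarithm. We show that it cannot be removed.

\subsection{Systems That Require Many Locations}

Fix $\delta\in(0,1/2)$ and let $k=\lceil1/\delta\rceil$. Take integers $M\ge1$ and $t\ge2$, and put $G=\Z_k^t$ and $q=k^{t-2}$. Write $[n]=\{1,\dots,n\}$. Let $e_i$ be the $i$th unit vector of $G$, and let $\one=\sum_ie_i$. A \emph{line of direction $i$} is a set
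\[
\{v+a(\one-e_i):a\in\Z_k\}\quad\text{with }v_i=0.
\]
It has $k$ points. There are $q$ lines of direction $i$, and they partition $\{v\in G:v_i=0\}$.

The system is built on $M$ disjoint copies of $G$. A \emph{type} is a pair $(m,i)\in[M]\times[t]$.
\begin{itemize}
\item The locations of type $(m,i)$ are the lines of direction $i$ in copy $m$. There are $Mtq$ locations in total.
\item A set of points \emph{meets} the type $(m,i)$ if it contains a point $v$ of copy $m$ with $v_i=0$. The components are all the sets that have at most $k$ points in each copy and meet at least $(1-\delta)Mt$ types.
\item A location monitors the components that it intersects. All security levels are zero.
\end{itemize}
For example, the multiples of $\one$ in all the copies together form a component. Every component meets some type, so it can be monitored.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\delta$, such that the following holds for all $M\ge1$, $t\ge2$ and $1\le r\le q$. The system above has cover gap at most $Mk^2$ and satisfies
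\[
z^*\ge(1-\delta)\,r/q.
\]
Every strategy $\sigma$ with $|\X(\sigma)|\le cMtq$ satisfies
\[
\val(\sigma)\le1-e^{-r/q}+3\delta.
\]
\end{theorem}

For $r=q$, the optimum is nearly one, yet any value noticeably above $1-1/e$ requires a constant fraction of all locations. For fixed $\delta$, that is of order $Mr\log(2r)$. Varying $r/q$ shows that the whole curve $1-e^{-z^*}$ in Theorem~\ref{thm:alg} is the right one.

The idea is as follows. An unrestricted operator picks a random type and places all sensors on lines of that type. An operator with a small node basis has many lines of only a few types, and the attacker can afford to ignore those types. In each copy, the attacker picks noisy versions of the points $v,v+\one,\dots,v+(k-1)\one$. The lines of the remaining types are spread over many directions. After noise is applied, their contribution is almost invariant under translation by $\one$. The attacker's points are then monitored no more effectively than independent points would be.

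\section{Conclusion}\label{sec:end}

We determined the worst-case tradeoff between the value of a monitoring strategy and the size of its node basis. For fixed ratios below $1-1/e$, the price of simplicity is of the order of the cover gap, and it is attained efficiently. For fixed ratios between $1-1/e$ and one, and large enough cover gap, it is larger by a factor of order $\log(2r)$.

We have not settled the ratio $\alpha=1-1/e$ itself, or the least possible $g_0(\alpha)$. The logarithmic lower bound is a worst-case statement, and particular classes of networks may do better. It would also be useful to test the algorithm on infrastructure benchmarks.

\appendix

We use three standard tools.

\emph{Rademacher averages.} Let $x_1,\dots,x_N$ be independent draws from a distribution $\mu$ on a finite set, with empirical distribution $\hat\mu$. Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs. For a bounded class $\mathcal F$ of real functions, put
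\[
\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1N\sum_{j=1}^N\zeta_jf(x_j).
\]
Then
\begin{equation}\label{sym}
\E\sup_{f\in\mathcal F}(\E_\mu f-\E_{\hat\mu}f)\le2\Rad(\mathcal F).
\end{equation}
Taking the convex hull does not change $\Rad$, and composing all functions with one $L$-Lipschitz map multiplies it by at most $L$ \cite[Ch.~26]{SB}. If $\mathcal F$ consists of the indicators of a family of VC-dimension at most $D$, where $D\ge1$, then
\begin{equation}\label{vc}
\Rad(\mathcal F)\le C\sqrt{D/N}
\end{equation}
for an absolute constant $C\ge1$ \cite[Sec.~8.3]{Ver}.

\emph{Sauer's lemma.} A family of VC-dimension at most $d$ has at most $(en/d)^d$ distinct intersections with a given set of at most $n$ points, if $n\ge d\ge1$ \cite[Sec.~8.3]{Ver}.

\emph{Hypercontractivity.} Give $\Z_k^t$ the uniform probability measure and let $\omega$ be a primitive $k$th root of unity. Expand $F(v)=\sum_{\xi\in\Z_k^t}\widehat F(\xi)\omega^{\xi\cdot v}$, and let $\|\xi\|_0$ count the nonzero coordinates of $\xi$. If $p>2$ and $0\le\varrho\le(p-1)^{-1/2}k^{1/p-1/2}$, then every real $F$ satisfies
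\begin{equation}\label{hyp}
\sum_\xi\varrho^{2\|\xi\|_0}|\widehat F(\xi)|^2\le\|F\|_{p/(p-1)}^2.
\end{equation}
This is the General Hypercontractivity Theorem of \cite[Ch.~10]{OD}.

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $Y\ne\emptyset$ be shattered, and put
\[
T=\{u:|S_u\cap Y|\ge|Y|/(2\ell)\}.
\]
The constant weight $2\ell/|Y|$ on $Y$ is a fractional cover of $T$ of total weight $2\ell$. Hence some $H\subseteq Y$ with $|H|\le2g\ell$ monitors $T$. If $T$ is empty, take $H=\emptyset$.

Since $Y$ is shattered, $Y\setminus H$ is a union of at most $\ell$ sets $S_u\cap Y$. These sets avoid $H$, so none of the corresponding components belongs to $T$. Therefore $|Y\setminus H|\le|Y|/2$, and $|Y|\le2|H|\le4g\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\ell=\lceil R\rceil$ and $\mu=\rho/R$. The \emph{load} of $y\in\mathbb R_+^\U$ is the function $\lambda_y(x)=\sum_{u\in U_x}y_u$. Call $y$ a \emph{fractional packing} if $\lambda_y\le1$. Let $\Lambda$ be the set of loads of fractional packings with $|y|\le\ell$.

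Given such a $y$, make $\ell$ independent draws. Each returns $S_u$ with probability $y_u/\ell$, and the empty set with the remaining probability. A location $x$ belongs to the union of the draws with probability $\psi(\lambda_y(x))$, where
\[
\psi(s)=1-(1-s/\ell)^\ell.
\]
Thus $\psi\circ\lambda_y$ is a convex combination of indicators of unions of at most $\ell$ detection sets. On $[0,1]$ we have $\psi'(s)=(1-s/\ell)^{\ell-1}\ge1/e$. So $\psi^{-1}$ is $e$-Lipschitz on $[0,\psi(1)]$, and it extends to an $e$-Lipschitz map on $\mathbb R$. Lemma~\ref{lem:union} and \eqref{vc} give
\[
\Rad(\Lambda)\le e\Rad(\psi\circ\Lambda)\le2eC\sqrt{g\ell/N}.
\]

Let $Z=\max_{\lambda\in\Lambda}\sum_x(\rho_x-\hat\rho_x)\lambda(x)$, which is nonnegative because $0\in\Lambda$. With $C_0=(8eC)^2$, inequality \eqref{sym} yields
\[
\E Z\le4eCR\sqrt{g\ell/N}\le\eta R/2.
\]
Hence $Z\le\eta R$ with probability at least $1/2$. Suppose that this holds.

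If $y$ is any fractional packing, then $y/\max\{1,|y|/\ell\}$ has its load in $\Lambda$. Since $R\le\ell$,
\begin{align*}
\sum_uy_u\big(\rho(S_u)-\hat\rho(S_u)\big)
&\le\eta R\max\{1,|y|/\ell\}\\
&\le\eta R+\eta|y|.
\end{align*}
Program \eqref{repair} is feasible because every $S_u$ is nonempty. Its dual maximizes $\sum_uy_u(\rho(S_u)-\hat\rho(S_u)-\eta)$ over all fractional packings. By the last display, the common optimal value is at most $\eta R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $J=\lceil\log_8R\rceil$, $\eta_j=2^{-j}\eps$ and $\rho_0=\rho$. For $j=0,\dots,J$, apply Lemma~\ref{lem:step} to $\rho_j$ with accuracy $\eta_j$ and sample size
\[
N_j=\big\lceil C_0g\lceil R_j\rceil/\eta_j^2\big\rceil,\qquad R_j=|\rho_j|.
\]
Choose a successful sample $\hat\rho_j$, and let $\rho_{j+1}$ be an optimal solution of \eqref{repair}. If some $\rho_j$ is zero, set $\hat\rho_j$ and all later vectors to zero.

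We have $|\hat\rho_j|=R_j\le\eps^jR\le8^{-j}R$. In particular, $R_J\le1$ and $R_{J+1}\le\eps$. Adding the constraints of the repair programs gives, for every $u$,
\begin{align*}
\sum_{j=0}^J\hat\rho_j(S_u)&\ge\rho(S_u)-\sum_{j=0}^J\eta_j-\rho_{J+1}(S_u)\\
&\ge\rho(S_u)-3\eps.
\end{align*}
Also, $\sum_j|\hat\rho_j|\le R/(1-\eps)$. So $\rho'=(1-\eps)\sum_{j=0}^J\hat\rho_j$ has the required weight and coverage. Its support has size at most
\[
\sum_{j=0}^JN_j\le\frac{2C_0g}{\eps^2}\sum_{j=0}^J(2^{-j}R+4^j)\le\frac{16C_0gR}{\eps^2},
\]
where we used $4^J\le4R^{2/3}$.

If $g$ is unknown, try the sample sizes $1,2,4,\dots$ in round $j$. For each size, draw $\lceil\log_2((J+1)/\beta)\rceil$ samples and solve \eqref{repair} for each. Accept the first sample whose optimal value is at most $\eta_jR_j$. By Lemma~\ref{lem:step} and a union bound, with probability at least $1-\beta$ every round accepts a sample of size at most $2N_j$. Since $g\le|\X|$, the running time is then polynomial as claimed.
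\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The marginals $\rho_x=\Prob(x\in X)$ of any strategy satisfy $|\rho|\le r$ and $p_u\le\rho(S_u)$. Increasing them until $|\rho|=r$ shows that $\bar z\ge z^*$.

Now let $\rho$ be optimal for \eqref{lp}, and put
\[
d_u=\frac{(\bar z-\varphi_u)_+}{1-\varphi_u}.
\]
Then $\rho(S_u)\ge d_u$, and $d_u\le\bar z$ because $\bar z\le1$. The vector $\rho/\bar z$ has weight $R=r/\bar z$, with $1\le R\le r/z^*\le|\X|$. Theorem~\ref{thm:sparse} therefore gives the stated node basis and running time. The vector $w=\bar z\rho'$ satisfies $|w|\le r$ and
\[
w(S_u)\ge(1-\eps/8)d_u-3\eps\bar z/8\ge d_u-\eps\bar z.
\]

Put $\kappa=(1-e^{-\bar z})/\bar z\le1$. By concavity, $1-e^{-s}\ge\kappa s$ on $[0,\bar z]$. Hence
\[
p_u(\sigma)=1-\Big(1-\frac{w(S_u)}r\Big)^r\ge1-e^{-w(S_u)}\ge\kappa(d_u-\eps\bar z).
\]
It follows that
\begin{align*}
\varphi_u+(1-\varphi_u)p_u(\sigma)
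&\ge\kappa\big(\varphi_u+(1-\varphi_u)d_u-\eps\bar z\big)\\
&\ge(1-\eps)\kappa\bar z\\
&\ge(1-\eps)(1-e^{-z^*}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take a subsystem with $\tau=g\tau^*$, and let $r=\lceil\tau^*\rceil$. Then $r\le\tau$ and $r\le2\tau^*$. Drawing $r$ locations independently from a normalized optimal fractional cover shows that $z^*\ge1-e^{-r/\tau^*}>1/2$. Thus $r/z^*\le4\tau^*$. The node basis of a strategy of positive value is a cover, so its size is at least $g\tau^*\ge gr/(4z^*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Let $\rho_x$ be the expected number of sensors at $x$ under $\sigma$, increased if necessary so that $|\rho|=r$. Then $p_u^a(\sigma)\le\min\{1,a\rho(S_u)\}$. Theorem~\ref{thm:sparse} with accuracy $\eps/8$ gives a vector $\rho'$ such that $a\rho'(S_u)\ge p_u^a(\sigma)-\eps$ for all $u$ and $a$. Send each sensor independently to $x$ with probability $\rho'_x/r$. Then $p_u^a(\sigma')\ge1-e^{-a\rho'(S_u)}$. The claim follows because $1-e^{-s}$ is increasing and $1$-Lipschitz for $s\ge0$.
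\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
If $z^*\le\eps$, then $1-e^{-z^*}\ge(1-\eps/2)z^*$, and Theorem~\ref{thm:alg} with accuracy $\eps/2$ suffices. Assume that $z^*>\eps$.

Let $D$ be the VC-dimension of the family of sets $\{X\in\A:X\cap S_u\ne\emptyset\}$, for $u\in\U$. By Lemma~\ref{lem:union}, the detection sets have VC-dimension at most $d=\lfloor4g\rfloor$. A shattered collection of $D$ positionings involves at most $Dr$ locations. If $D\ge d$, Sauer's lemma gives $2^D\le(eDr/d)^d$, that is, $2^{D/d}\le er\,D/d$. In either case, $D=O(g\log(2r))$.

Draw $N=O(g\log(2r)/(\eps z^*)^2)$ positionings from an optimal strategy $\sigma^*$. By \eqref{sym} and \eqref{vc}, some outcome has an empirical distribution $\sigma$ with $p_u(\sigma)\ge p_u(\sigma^*)-\eps z^*$ for all $u$. Then $\val(\sigma)\ge(1-\eps)z^*$ and $|\X(\sigma)|\le rN$. Since $z^*>\eps$, this gives the stated bound.
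\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the cover gap.}
Let $\rho$ be a fractional cover of a subsystem $(Y,T)$. Call a point \emph{heavy} if the locations of $Y$ through it have total weight at least $1/(Mk)$. Each component in $T$ has at most $Mk$ points, so it contains a heavy point. Each location has $k$ points, so there are at most $Mk^2|\rho|$ heavy points. One location of $Y$ through each heavy point gives a cover of $T$. Thus $g\le Mk^2$.

\emph{Step 2: the optimal value.}
Choose a type uniformly at random, and then a uniformly random set of $r$ of its $q$ lines. A given component meets the type with probability at least $1-\delta$. In that case it intersects a line of the type, and this line is chosen with probability $r/q$. Hence $z^*\ge(1-\delta)r/q$.

\emph{Step 3: the attack.}
Put $\gamma=\delta^2/2$. For $p>2$ close enough to $2$, inequality \eqref{hyp} applies with $\varrho=\sqrt{1-\gamma}$. Let $\theta=1-2/p>0$. Then every $F:G\to\{0,1\}$ satisfies
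\begin{equation}\label{small}
\sum_\xi(1-\gamma)^{\|\xi\|_0}|\widehat F(\xi)|^2\le(\E F)^{1+\theta}.
\end{equation}
Choose $\nu\in(0,1)$ so that
\begin{equation}\label{nu}
2k^2\sqrt{\nu^\theta/\gamma}\le\delta^{3/2},
\end{equation}
and put $c=\gamma\nu$. All these constants depend only on $\delta$.

Let $\sigma$ have node basis $B$ with $|B|\le cMtq$. Call a type \emph{popular} if $B$ contains more than $\nu q$ of its lines. At most $\gamma Mt$ types are popular. Let $I_m=\{i:(m,i)\text{ is popular}\}$.

To \emph{perturb} a point of copy $m$, resample each coordinate in $I_m$ uniformly from $\Z_k$, and resample each other coordinate with probability $\gamma$. All these choices are independent. Independently in each copy, draw a uniform $v\in G$, and perturb the $k$ points $v+a\one$, $a\in\Z_k$, independently. Let $W$ be the set of all resulting points.

The set $W$ has at most $k$ points in each copy. It meets any given unpopular type $(m,i)$ with probability at least $1-\gamma$, because one of the points $v+a\one$ of copy $m$ has $i$th coordinate zero. The expected number of types that it does not meet is therefore at most $2\gamma Mt=\delta^2Mt$. By Markov's inequality,
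\begin{equation}\label{valid}
\Prob(W\in\U)\ge1-\delta.
\end{equation}

\emph{Step 4: approximate invariance in one copy.}
Fix a positioning $X\subseteq B$ with $|X|\le r$, and fix a copy $m$. Let $bq$ be the number of lines of $X$ in this copy, so that $0\le b\le1$. Let $F_i$ be the indicator of the union of those lines that have direction $i$, and put $\mu_i=\E F_i$. A line has measure $1/(kq)$, so
\begin{equation}\label{mass}
\sum_i\mu_i=b/k,\qquad\mu_i\le\nu\ \text{ for }i\notin I_m.
\end{equation}
Let $KF(v)$ be the expected value of $F$ at a perturbation of $v$. Define
\[
h=\sum_iKF_i,\qquad\Delta=\E_v|h(v+\one)-h(v)|.
\]
We claim that
\begin{equation}\label{delta}
k^2\Delta\le\delta^{3/2}\sqrt b.
\end{equation}

The operator $K$ multiplies the Fourier coefficient at $\xi$ by a number $\lambda_\xi$. This number is zero if $\xi_i\ne0$ for some $i\in I_m$, and is $(1-\gamma)^{\|\xi\|_0}$ otherwise. The function $F_i$ is invariant under translation by $\one-e_i$, so $F_i(v+\one)=F_i(v+e_i)$. The coefficient of $h(\cdot+\one)-h$ at $\xi$ is therefore
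\[
\lambda_\xi\sum_i(\omega^{\xi_i}-1)\widehat F_i(\xi).
\]
Only the $\|\xi\|_0$ indices with $\xi_i\ne0$ contribute. If $\lambda_\xi\ne0$, none of them belongs to $I_m$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align*}
\Delta^2&\le4\sum_\xi\|\xi\|_0(1-\gamma)^{2\|\xi\|_0}\sum_{i\notin I_m}|\widehat F_i(\xi)|^2\\
&\le\frac4\gamma\sum_{i\notin I_m}\sum_\xi(1-\gamma)^{\|\xi\|_0}|\widehat F_i(\xi)|^2\\
&\le\frac4\gamma\sum_{i\notin I_m}\mu_i^{1+\theta}\le\frac4\gamma\,\nu^\theta b.
\end{align*}
The second line uses $n(1-\gamma)^n\le1/\gamma$, and the third uses \eqref{small} and \eqref{mass}. Now \eqref{nu} gives \eqref{delta}.

\emph{Step 5: escaping detection in one copy.}
Let $Q$ be the probability that no point of $W$ in copy $m$ lies on a line of $X$. We claim that
\begin{equation}\label{miss}
Q\ge e^{-b}-2\delta b.
\end{equation}
Each of the $k$ perturbed points is uniform on $G$. A union bound and \eqref{mass} give $Q\ge1-b\ge e^{-b}-b^2/2$. This proves \eqref{miss} if $b<\delta$.

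Suppose that $b\ge\delta$. Given $v$, the perturbed points are independent, and the one obtained from $v+a\one$ lies on a line of $X$ with probability at most $h(v+a\one)$. Hence
\[
Q\ge\E_v\prod_{a=0}^{k-1}\big(1-h(v+a\one)\big)_+.
\]
The factors lie in $[0,1]$, and $\E_v|h(v+a\one)-h(v)|\le a\Delta$. Replacing every factor by $(1-h(v))_+$ thus changes the expectation by at most $k^2\Delta$. The function $(1-s)_+^k$ is convex and $\E h=b/k$. Jensen's inequality and \eqref{delta} yield
\[
Q\ge(1-b/k)^k-\delta^{3/2}\sqrt b\ge(1-b/k)^k-\delta b.
\]
Finally, $e^{b/k}\ge1+b/k$ and Bernoulli's inequality give
\[
(1-b/k)^k\ge e^{-b}(1-b^2/k^2)^k\ge e^{-b}-b^2/k.
\]
Since $b\le1$ and $1/k\le\delta$, this proves \eqref{miss}.

\emph{Step 6: combining the copies.}
Write $b_m$ and $Q_m$ for these quantities in copy $m$. Then $\sum_mb_m\le r/q\le1$. The copies are independent, so $W$ avoids all lines of $X$ with probability $\prod_mQ_m$. Since $Q_m$ and $e^{-b_m}$ lie in $[0,1]$,
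\[
\prod_mQ_m\ge\prod_me^{-b_m}-\sum_m(e^{-b_m}-Q_m)_+\ge e^{-r/q}-2\delta.
\]
This holds for every positioning in the support of $\sigma$. Drawing $X\sim\sigma$ independently of $W$, we obtain
\begin{align*}
\val(\sigma)\,\Prob(W\in\U)&\le\Prob(\text{a line of $X$ intersects $W$})\\
&\le1-e^{-r/q}+2\delta.
\end{align*}
By \eqref{valid} and $\val(\sigma)\le1$, the left side is at least $\val(\sigma)-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha<1-1/e$. Since $1-e^{-z}\ge(1-1/e)z$ on $[0,1]$, Theorem~\ref{thm:alg} with $\eps=1-\alpha/(1-1/e)$ gives the upper bound. Example~\ref{ex} with $n=\lfloor g\rfloor$ has cover gap at most $g$, one sensor, $z^*\ge1/2$ and $s_\alpha>g$. Hence $\Pi_\alpha(g,r)\ge g/2$.

Let $\alpha>1-1/e$. Proposition~\ref{prop:sample} with $\eps=1-\alpha$ gives the upper bound. For the lower bound, choose $\delta\in(0,1/2)$ such that
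\[
\alpha(1-\delta)>1-1/e+3\delta.
\]
Let $k$ and $c$ be as in Theorem~\ref{thm:lower}, and put $g_0(\alpha)=k^2$. Given $g\ge k^2$ and $r\ge1$, take $M=\lfloor g/k^2\rfloor$, $t=2+\lfloor\log_kr\rfloor$ and $r'=q=k^{t-2}\le r$ sensors. The resulting instance has cover gap at most $g$, $z^*\ge1-\delta$ and $s_\alpha>cMtq$. Since $M\ge g/(2k^2)$ and $t\ge\log_k(2r)$,
\[
\Pi_\alpha(g,r)\ge(1-\delta)cMt\ge\frac{c}{4k^2}\,g\log_k(2r).\qedhere
\]
\end{proof}

\end{document}
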